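# A sharp nonconvexity threshold for distributed resource allocation with the transformed primal-dual method

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the distributed transformed primal-dual algorithm of Kia, Wei and Chen, which allocates one demand among clusters of subagents with scalar costs over a connected undirected graph. Its known guarantees require convex local costs. We show that the unmodified algorithm tolerates nonconvexity, and we determine how much. Suppose that the slopes of the marginal costs lie in $[-m,\ell]$, with $m\ge0$ and $\ell\ge1$, and that $m\ell$ is less than the smallest cluster size. Then every bounded trajectory converges to a single Karush-Kuhn-Tucker point, with no analyticity or Łojasiewicz assumption. All trajectories are bounded if the total cost has bounded sublevel sets on the feasible set. If it satisfies a Polyak-Łojasiewicz inequality on that set, the algorithm converges globally exponentially to a global minimizer. The threshold cannot be raised: whenever $m\ell>n$, some network with clusters of size $n$ and costs in this class has a nonconstant periodic trajectory. The convex theorems correspond to $m=0$.**

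## I. Introduction

Primal-dual dynamics are a standard tool for optimal decision making over networks, because they let agents coordinate through prices while keeping their costs private. Their global convergence theory rests mostly on convexity. Operating costs, however, are often nonconvex. Economies of scale produce concave segments, and valve-point effects put ripples on generator cost curves [3]. It is therefore useful to know whether an algorithm designed for convex costs still works for such data, and where it stops working.

We consider $N\ge2$ agents, where agent $i$ is a cluster of $n^i\ge1$ subagents with differentiable costs $f^i_j:\mathbb R\to\mathbb R$. Together they must supply a demand $b$ at least cost:

$$
\min_{x}\ f(x)=\sum_{i=1}^N\sum_{j=1}^{n^i}f^i_j(x^i_j)\quad\text{subject to}\quad \sum_{i=1}^N\sum_{j=1}^{n^i}x^i_j=b. \tag{1}
$$

Building on the transformed primal-dual (TPD) method [2], Kia, Wei and Chen [1] proposed a distributed algorithm for (1), called D-TPD. For locally Lipschitz gradients, they proved convergence to a minimizer when all local costs are convex, and exponential convergence when all are strongly convex. Related guarantees for convex costs appear in [4], [5]. For augmented Lagrangian flows, [6] and [7] obtain exponential convergence under conditions weaker than global strong convexity.

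Laplacian-gradient methods [8], [9] remain descent methods without convexity, but they exchange marginal costs and start from a feasible allocation. For primal-dual flows, local convergence without convexity goes back to Arrow and Solow [10], and a recent distributed design relies on a sufficiently strong separation of time scales [11]. In discrete time, [12]–[15] give global guarantees for nonconvex linearly constrained problems under sufficient conditions on penalties and stepsizes. These include avoidance of strict saddles [13] and linear rates under the Polyak-Łojasiewicz (PL) condition [15]. Tight parameter ranges are known for Douglas-Rachford splitting and ADMM [16]. In this literature, convergence to a single point usually needs a further hypothesis of Łojasiewicz type. We know of no tight global result for a primal-dual flow with nonconvex costs.

In this paper, we remove convexity from both theorems of [1] without changing the algorithm. We assume that the slopes of the marginal costs lie in $[-m,\ell]$, with $m\ge0$ and $\ell\ge1$, and that $m\ell<\sigma$. Here $\sigma\ge\min_i n^i$ is an explicit eigenvalue. On any connected undirected graph we then prove the following.

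- Every bounded trajectory converges to one Karush-Kuhn-Tucker (KKT) point (Theorem 4.1).
- A PL inequality for the total cost, on the feasible set only, gives global exponential convergence. The dependence of the rate on the graph is explicit (Theorem 4.2).
- After almost any linear perturbation of the costs, every bounded trajectory converges exponentially (Theorem 4.3).

We also show that the threshold is sharp over the class of networks with equal cluster sizes (Theorem 5.1).

Our main tool is a Lyapunov function that adds to the Lagrangian a sup-convolution term [18], evaluated at a filtered price. Envelopes and filtered variables are used for other algorithms in [14], [16], and our filter plays the role of a Zames-Falb multiplier [17]. To obtain a single limit, we adapt the use of Sard's theorem by Pego [19] and by Park and Pego [20], who studied a gradient flow with a conservation law.

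## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. The communication graph has weights $a_{ij}\ge0$ and Laplacian $\mathsf L$, whose second smallest eigenvalue is $\lambda_2$. For a connected undirected graph, $\lambda_2>0$ and $\mathsf L=MM^\top$, where $M\in\mathbb R^{N\times(N-1)}$ is injective with range $\mathbf 1^\perp$. We set

$$
\bar N=\sum_i n^i,\quad \bar n=\max_i n^i,\quad \Gamma=\operatorname{Diag}(\mathbf 1_{n^1}^\top,\dots,\mathbf 1_{n^N}^\top),\quad D=\Gamma\Gamma^\top=\operatorname{Diag}(n^1,\dots,n^N).
$$

The matrix $P$ is the orthogonal projection of $\mathbb R^{\bar N}$ onto $\mathbf 1^\perp$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

For a Lipschitz map $g:\mathbb R^k\to\mathbb R^k$, we call $s$ a *regular value* if $g$ has an invertible derivative at every point of $g^{-1}(s)$. In that case, each $a\in g^{-1}(s)$ satisfies

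$$
\|a'-a\|\le C\|g(a')-s\|\quad\text{for all } a' \text{ near } a. \tag{2}
$$

We use two known results.

*Lemma 2.1 (Sard's theorem for Lipschitz maps):* Almost every $s\in\mathbb R^k$ is a regular value of $g$.

Indeed, the points of nondifferentiability form a null set by Rademacher's theorem, so their image is null. The image of the points with singular derivative is null by the area formula [21, Ch. 3].

*Lemma 2.2 (Unstable fixed points [22]):* Let $T$ be a $C^1$ diffeomorphism of $\mathbb R^k$. The points whose iterates converge to a fixed point at which the derivative of $T$ has an eigenvalue of modulus greater than one form a null set.

## III. Problem Statement

We number the subagents consecutively, so that $f(x)=\sum_{j=1}^{\bar N}f_j(x_j)$. The feasible set is $\mathcal X=\{x:\mathbf 1^\top x=b\}$, and the set of KKT points is

$$
\mathcal K=\{(x^\star,y^\star)\in\mathcal X\times\mathbb R:\ \nabla f(x^\star)+y^\star\mathbf 1=0\}.
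$$

*Assumption 1:* The communication graph is undirected and connected.

*Assumption 2:* There are $m\ge0$ and $\ell\ge1$ such that, for all $j$ and all $a\ne a'$,

$$
-m\le\frac{f_j'(a)-f_j'(a')}{a-a'}\le\ell .
$$

The condition that replaces convexity is

$$
m\ell<\sigma:=\lambda_{\min}(D+\mathsf L). \tag{3}
$$

Since $\mathsf L\succeq0$, we have $\sigma\ge\min_i n^i\ge1$. If every cluster has size $n$, then $\sigma=n$ on every graph.

Multiplying all costs by the same positive number does not change the minimizers or the stationary allocations. Hence any costs with $\Lambda$-Lipschitz derivatives satisfy (3) after multiplication by a factor smaller than $1/\Lambda$. This scaling requires no information about the graph.

The D-TPD algorithm [1] is

$$
\begin{aligned}
\dot v&=\mathsf Ly,\\
\dot y&=\Gamma\big(x-\nabla f(x)\big)-\bar b-Dy-\mathsf Ly-v,\\
\dot x&=-\nabla f(x)-\Gamma^\top y .
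\end{aligned} \tag{4}
$$

Here $y,v\in\mathbb R^N$, and the demand shares satisfy $\mathbf 1^\top\bar b=b$. Only the prices $y^i$ are communicated. We allow any $x(0)$ and $y(0)$, and any $v(0)$ with $\mathbf 1^\top v(0)=0$, which includes the choice $v(0)=0$ of [1]. The state is $\xi=(x,y,v)$. Under Assumption 2 the vector field is globally Lipschitz, so solutions are unique and exist for all time.

## IV. Distributed primal-dual algorithm with nonconvex costs

Because $\mathbf 1^\top v\equiv0$, we can write $v=Mw$ with $\dot w=M^\top y$. Define

$$
z=(x,w),\qquad F(z)=f(x),\qquad B=[\,\Gamma\ \ -M\,],\qquad r=Bz-\bar b .
$$

Then (4) becomes

$$
\dot z=-\nabla F(z)-B^\top y,\qquad \dot y=r+\dot r. \tag{5}
$$

This is the centralized TPD flow for minimizing $F$ subject to $Bz=\bar b$. Note that $BB^\top=D+\mathsf L\succeq\sigma I$, and that $Bz=\bar b$ implies $x\in\mathcal X$. By Assumption 2, for all $z$ and $d$ there is a symmetric matrix $H$ with

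$$
\nabla F(z+d)-\nabla F(z)=Hd,\qquad -mI\preceq H\preceq\ell I. \tag{6}
$$

Integrating along a segment gives

$$
-\tfrac m2\|d\|^2\le F(z+d)-F(z)-\nabla F(z)^\top d\le\tfrac\ell2\|d\|^2. \tag{7}
$$

Suppose that (3) holds. Fix $\mu>m$ and $\kappa>\ell$ with $\mu\kappa<\sigma$, depending only on $(m,\ell,\sigma)$, and put $\gamma=(\mu+1)/(\kappa-1)>0$. For the analysis only, we introduce the filtered price

$$
\dot p=\kappa(y-p),\qquad p(0)=y(0),
$$

and its mean $\bar p=\mathbf 1^\top p/N$. We measure the residuals by

$$
u=y-p,\qquad e=\nabla F(z)+B^\top p,\qquad \rho^2=\|e\|^2+\|r\|^2+\|u\|^2 .
$$

In these variables,

$$
\dot z=-e-B^\top u,\qquad \dot p=\kappa u,\qquad \dot r=-Be-BB^\top u,\qquad \dot u=r+\dot r-\kappa u. \tag{8}
$$

In particular, $\|\dot\xi\|+\|\dot p\|\le C\rho$. Let $\hat z=(\hat x,\hat w)$ be the projection of $z$ onto $\{Bz=\bar b\}$. Then $\hat x\in\mathcal X$ and $\|\hat z-z\|^2\le\|r\|^2/\sigma$.

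Our Lyapunov function is

$$
V=\mu\mathcal L+(\mu+\kappa)R+Q, \tag{9}
$$

where

$$
\begin{aligned}
\mathcal L&=F(z)+p^\top r,\\
R&=\max_d\Big\{F(z+d)-F(z)+p^\top Bd-\tfrac\kappa2\|d\|^2\Big\},\\
Q&=\tfrac\kappa2\big(\|u\|^2+\gamma\|r-u\|^2\big).
\end{aligned}
$$

Unlike the Lyapunov functions in [1], it does not refer to a particular equilibrium.

**Lemma 4.1 (Descent without convexity):** *Let Assumptions 1 and 2 and condition (3) hold. There are $c_1,\dots,c_4>0$, depending only on $(m,\ell,\sigma)$, such that every trajectory satisfies*

$$
\dot V\le-c_1\rho^2, \tag{10a}
$$

$$
c_2\rho^2\le V-\mu f(\hat x)\le c_3\rho^2, \tag{10b}
$$

$$
\|\nabla f(\hat x)+\bar p\mathbf 1\|^2\le c_4\,(1+\bar n/\lambda_2)\,\rho^2. \tag{10c}
$$

*Proof:* The function maximized in $R$ is $(\kappa-\ell)$-strongly concave. Its maximizer $d$ is therefore unique and continuous in $(z,p)$. With $q=\nabla F(z+d)-\nabla F(z)$, the optimality condition reads $e+q=\kappa d$. By Danskin's theorem, $R$ is continuously differentiable, with $\nabla_zR=q$ and $\nabla_pR=Bd$. From (8),

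$$
\begin{aligned}
\dot{\mathcal L}&=-\|e\|^2-u^\top Be+\kappa u^\top r,\\
\dot R&=-q^\top e+u^\top B(\kappa d-q)=-q^\top e+u^\top Be,\\
\dot Q&=\kappa u^\top(r-Be-BB^\top u-\kappa u)+\kappa\gamma(r-u)^\top(\kappa u-r).
\end{aligned}
$$

The terms $u^\top Be$ cancel in $\dot V$. Since $r-u=(r-\kappa u)+(\kappa-1)u$, we also have

$$
\gamma(r-u)^\top(\kappa u-r)=-\gamma\|r-\kappa u\|^2-(\mu+1)u^\top(r-\kappa u).
$$

Therefore

$$
\dot V=-\mu\|e\|^2-(\mu+\kappa)q^\top e-\kappa\gamma\|r-\kappa u\|^2-\kappa u^\top(BB^\top-\mu\kappa I)u .
$$

By (6), $q=Hd$, and so $e=(\kappa I-H)d$. The function $h\mapsto h/(\kappa-h)$ is increasing for $h<\kappa$, which gives

$$
q^\top e=e^\top H(\kappa I-H)^{-1}e\ge-\frac m{\kappa+m}\|e\|^2 .
$$

Hence

$$
\dot V\le-\frac{\kappa(\mu-m)}{\kappa+m}\|e\|^2-\kappa\gamma\|r-\kappa u\|^2-\kappa(\sigma-\mu\kappa)\|u\|^2 .
$$

The right side is negative definite in $(e,r,u)$, which proves (10a).

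For (10b), inequality (7) yields

$$
\frac{\|e\|^2}{2(\kappa+m)}\le R\le\frac{\|e\|^2}{2(\kappa-\ell)}. \tag{11}
$$

Testing the maximum in $R$ with $\hat z-z$, for which $B(\hat z-z)=-r$, gives

$$
\mathcal L+R\ge f(\hat x)-\frac\kappa{2\sigma}\|r\|^2 .
$$

Minimizing $Q$ over $u$ and using $\kappa>1$ gives

$$
Q\ge\frac{\kappa\gamma}{2(1+\gamma)}\|r\|^2=\frac{\kappa(\mu+1)}{2(\mu+\kappa)}\|r\|^2\ge\tfrac12\|r\|^2 .
$$

Together, these imply

$$
V\ge\mu f(\hat x)+\kappa R+(1-\mu\kappa/\sigma)\,Q .
$$

Since $Q$ is positive definite in $(r,u)$, the lower bound in (10b) follows from (11). For the upper bound, (7) gives

$$
f(\hat x)\ge\mathcal L+e^\top(\hat z-z)-\tfrac m2\|\hat z-z\|^2 ,
$$

and we combine this with (11) and $\|\hat z-z\|^2\le\|r\|^2/\sigma$.

Finally, the two blocks of $e$ are $\nabla f(x)+\Gamma^\top p$ and $-M^\top p$. We have $\|M^\top p\|^2\ge\lambda_2\|p-\bar p\mathbf 1\|^2$, $\Gamma^\top\mathbf 1=\mathbf 1$ and $\|\Gamma\|^2=\bar n$. Thus

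$$
\|\nabla f(x)+\bar p\mathbf 1\|\le(1+\bar n/\lambda_2)^{1/2}\|e\| .
$$

Replacing $x$ by $\hat x$ changes the left side by at most $\max\{m,\ell\}\|r\|/\sqrt\sigma$. This proves (10c). ∎

**Lemma 4.2 (Bounded trajectories):** *Under the hypotheses of Lemma 4.1, let $\xi$ be bounded. Then $V$ decreases to a finite limit $V_\infty$, and $\rho\to0$. Every cluster point $(x^\star,y^\star)$ of $(\hat x,\bar p)$ as $t\to\infty$ lies in $\mathcal K$, and for all $t$,*

$$
V-V_\infty\le C\big(\rho^2+\|\hat x-x^\star\|^2\big). \tag{12}
$$

*Moreover, if $V-V_\infty\le K\rho^2$ on a measurable set $\mathcal T\subset[t_0,\infty)$, then*

$$
\int_{\mathcal T}\rho\,dt\le\frac{2\sqrt K}{c_1}\sqrt{V(t_0)-V_\infty}. \tag{13}
$$

*Proof:* Since $\hat x$ is bounded, (10b) shows that $V$ is bounded below. By (10a), $V$ converges and $\rho^2$ is integrable. By (6) and (8), $\rho^2$ is locally Lipschitz in time, with $|\frac d{dt}\rho^2|\le C\rho^2$ almost everywhere. Hence $\rho\to0$.

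By (10b) and (10c), every cluster point lies in $\mathcal K$ and satisfies $\mu f(x^\star)=V_\infty$. The gradient $\nabla f(x^\star)=-y^\star\mathbf 1$ is orthogonal to $\hat x-x^\star$, so $f(\hat x)-f(x^\star)\le\frac\ell2\|\hat x-x^\star\|^2$. With (10b), this gives (12).

At times in $\mathcal T$ where $V>V_\infty$,

$$
-\frac d{dt}\sqrt{V-V_\infty}\ge\frac{c_1\rho^2}{2\sqrt{V-V_\infty}}\ge\frac{c_1}{2\sqrt K}\,\rho .
$$

If $V$ reaches $V_\infty$, then $\rho$ vanishes from that time on. Since $V$ is nonincreasing, integration gives (13). ∎

We can now state the main result. It allows $\mathcal K$ to contain continua and degenerate points.

**Theorem 4.1 (Convergence to a single point for nonconvex local costs):** *Let Assumptions 1 and 2 hold, and let $m\ell<\sigma$. Then every bounded trajectory of (4) converges, and*

$$
x(t)\to x^\star,\qquad y(t)\to y^\star\mathbf 1\qquad\text{for some }(x^\star,y^\star)\in\mathcal K .
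$$

*If the sublevel sets of $f$ on $\mathcal X$ are bounded, then every trajectory is bounded.*

*Proof:* We begin with the last claim. By (10a) and (10b), $\mu f(\hat x)+c_2\rho^2\le V(0)$. Hence $\hat x$ is bounded, and then so are $\rho$ and $x$. The first block of $e$ bounds $\Gamma^\top p$, and thus $p$. Therefore $y=p+u$ and $v=\Gamma x-\bar b-r$ are bounded.

Now consider any bounded trajectory.

*Step 1: the price converges.* By Lemma 2.1, almost every $s\in\mathbb R$ is a regular value of all the functions $-f_j'$. We claim that for each such $s$ there is an integer $K\ge1$ such that

$$
V(t)-V_\infty\le K\rho(t)^2\quad\text{whenever } t\ge K \text{ and } \bar p(t)=s. \tag{14}
$$

Otherwise, for every $K$ there is $t_K\ge K$ with $\bar p(t_K)=s$ at which the inequality fails. Along a subsequence, $\hat x(t_K)\to x^\star$, and $(x^\star,s)\in\mathcal K$ by Lemma 4.2. Apply (2) to each coordinate and then use (10c). For large $K$ in the subsequence,

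$$
\|\hat x(t_K)-x^\star\|\le C\|\nabla f(\hat x(t_K))+s\mathbf 1\|\le C\rho(t_K).
$$

By (12), $V(t_K)-V_\infty\le C\rho(t_K)^2$ with $C$ independent of $K$. This contradiction proves the claim.

Suppose that $\bar p$ does not converge, and choose a compact interval $I$ of positive length inside $(\liminf\bar p,\limsup\bar p)$. Let $S_K$ be the set of $s\in I$ for which (14) holds. It is obtained from $I$ by removing the image under $\bar p$ of the set $\{t\ge K:V-V_\infty>K\rho^2\}$. That image is a countable union of compact sets, so $S_K$ is Borel. By the claim, some $S_K$ has measure $|S_K|>0$.

Put $\mathcal T=\{t\ge K:\bar p(t)\in S_K\}$. By (8) and (13),

$$
\int_{\mathcal T}|\dot{\bar p}|\,dt\le\kappa\int_{\mathcal T}\rho\,dt<\infty .
$$

On the other hand, $\bar p$ crosses $I$ during infinitely many disjoint time intervals after time $K$. Each crossing covers $S_K$, and so contributes at least $|S_K|$ to the integral on the left. This is a contradiction.

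Thus $\bar p\to y^\star$ for some $y^\star$. Since $u\to0$ and $M^\top p\to0$, we obtain $y\to y^\star\mathbf 1$.

*Step 2: the allocation converges.* Let $\Omega$ be the set of cluster points of $z(t)$. Each point of $\Omega$ satisfies $Bz=\bar b$ and $\nabla f(x)=-y^\star\mathbf 1$. Let $I_j=[\liminf x_j,\limsup x_j]$. By continuity, every point of $I_j$ is a cluster value of $x_j(t)$. Therefore

$$
f_j'=-y^\star\quad\text{on } I_j. \tag{15}
$$

For $z\in\Omega$, let $J(z)$ be the set of indices $j$ for which $x_j$ is an interior point of $I_j$. Choose $z^\star\in\Omega$ so that $J=J(z^\star)$ has the largest possible cardinality.

Suppose that $z(t)$ does not converge to $z^\star$. Take $\delta>0$ so small that

- $\limsup\|z(t)-z^\star\|>\delta$;
- $[x_j^\star-\delta,x_j^\star+\delta]$ lies in the interior of $I_j$ for each $j\in J$;
- $\delta$ is less than the length of every $I_j$ that is not a single point.

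There are times $t_k<t_k'$ with $t_k\to\infty$ and $z(t_k)\to z^\star$ such that $\|z(t)-z^\star\|\le\delta$ on $[t_k,t_k']$, with equality at $t_k'$. Along a subsequence, $z(t_k')\to z'\in\Omega$. The vector $\Delta=z'-z^\star$ satisfies $\|\Delta\|=\delta$ and $B\Delta=0$.

We have $J(z')\supseteq J$, so $J(z')=J$ by maximality. For $j\notin J$, both $x_j'$ and $x_j^\star$ are endpoints of $I_j$ and they differ by at most $\delta$. They are therefore equal. By (15), for $t\in[t_k,t_k']$,

$$
\Delta^\top\nabla F(z(t))=-y^\star\sum_{j\in J}(x_j'-x_j^\star)=-y^\star\mathbf 1^\top(x'-x^\star)=0 .
$$

Together with $B\Delta=0$ and (5), this gives $\Delta^\top\dot z=0$ on $[t_k,t_k']$. Hence $\Delta^\top(z(t_k')-z(t_k))=0$. Letting $k\to\infty$ gives $\delta^2=0$, a contradiction. So $z$ converges, and with it $x$ and $v=Mw$. ∎

We turn to exponential convergence. The next theorem replaces strong convexity of every local cost by one inequality for the total cost, required only at feasible points.

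**Theorem 4.2 (Global exponential convergence under a PL condition):** *Let Assumptions 1 and 2 hold, and let $m\ell<\sigma$. Suppose that $f^\star=\inf_{\mathcal X}f$ is finite and that, for some $\nu>0$,*

$$
\|P\nabla f(x)\|^2\ge2\nu\,(f(x)-f^\star)\quad\text{for all } x\in\mathcal X. \tag{16}
$$

*Then every trajectory of (4) converges to an equilibrium $\xi^\star=(x^\star,y^\star\mathbf 1,v^\star)$, where $x^\star$ is a global minimizer of (1), and*

$$
\|\xi(t)-\xi^\star\|\le Ce^{-\alpha t}\|\xi(0)-\xi^\star\|,\qquad \alpha=c\,\min\{1,\ \nu,\ \nu\lambda_2/\bar n\}.
$$

*Here $c>0$ depends only on $(m,\ell,\sigma)$, and $C$ does not depend on the initial state.*

*Proof:* Let $W=V-\mu f^\star$. Since $\|P\nabla f(\hat x)\|\le\|\nabla f(\hat x)+\bar p\mathbf 1\|$, inequalities (10b), (10c) and (16) give

$$
c_2\rho^2\le W\le\Big(c_3+\frac{\mu c_4}{2\nu}\Big(1+\frac{\bar n}{\lambda_2}\Big)\Big)\rho^2\le\frac{c_1}{2\alpha}\rho^2
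$$

for a suitable $c$. By (10a), $\dot W\le-2\alpha W$, and hence $\rho(t)\le Ce^{-\alpha t}\rho(0)$.

Because $\|\dot\xi\|\le C\rho$, the trajectory converges to an equilibrium $\xi^\star$, and $\|\xi(t)-\xi^\star\|\le Ce^{-\alpha t}\rho(0)$. At time zero we have $u=0$, while $e$ and $r$ are Lipschitz functions of $\xi(0)$ that vanish at equilibria. Thus $\rho(0)\le C\|\xi(0)-\xi^\star\|$. Finally, $\mu(f(\hat x)-f^\star)\le W\to0$, so $f(x^\star)=f^\star$. ∎

Condition (16) holds, for example, when $f$ is $\nu$-strongly convex on $\mathcal X$. Even with many local minima, exponential convergence is the typical behavior.

**Theorem 4.3 (Exponential convergence for generic costs):** *Let Assumptions 1 and 2 hold, and let $m\ell<\sigma$. For almost every $\theta\in\mathbb R^{\bar N}$, algorithm (4) with costs $f_j(x_j)+\theta_jx_j$ has the following properties.*

*(a) Every bounded trajectory converges exponentially to an equilibrium. The constants may depend on the trajectory.*

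*(b) Suppose that the costs are $C^2$. Then, for almost every initial state in $\{\xi:\mathbf 1^\top v=0\}$, either the trajectory is unbounded or $x(t)$ converges to a strict local minimizer.*

*Proof:* The linear terms do not affect Assumption 2. The map $x\mapsto P\nabla f(x)$ from $\mathcal X$ to $\mathbf 1^\perp$ is Lipschitz, and these spaces have the same dimension. By Lemma 2.1 and Fubini's theorem, $-P\theta$ is a regular value for almost every $\theta$. Fix such a $\theta$, and define $F$, $V$ and $\rho$ with the perturbed costs.

(a) By Theorem 4.1, $\hat x\to x^\star$ with $P\nabla f(x^\star)=-P\theta$. By (2) and (10c), $\|\hat x-x^\star\|\le C\rho$ for large $t$. Then (12) gives $V-V_\infty\le K\rho^2$ for large $t$, so $V-V_\infty$ decays exponentially by (10a). By (13), so does $\int_t^\infty\rho$, which bounds the distance to the limit up to a constant.

(b) We use a continuity argument as in [13]. At each KKT point, the Hessian of the cost restricted to $\mathbf 1^\perp$ is nonsingular. If the point is not a strict local minimizer, there is $d\perp\mathbf 1$ with $d^\top\nabla^2f(x^\star)d<0$. Since $\Gamma d$ lies in the range of $M$, the vector $d$ extends to some $\Delta\in\ker B$ with $\Delta^\top H\Delta<0$, where $H=\nabla^2F(z^\star)$.

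The symmetric matrix

$$
sI+H+(1+1/s)B^\top B
$$

therefore has a negative eigenvalue for small $s>0$, and it is positive definite for $s>m$. So it has a null vector $\zeta\ne0$ for some $s>0$. Then $(\zeta,(1+1/s)B\zeta)$ is an eigenvector of the linearization of (5), with eigenvalue $s$. The time-one map of (5) is a $C^1$ diffeomorphism, and Lemma 2.2 completes the proof. ∎

*Remark 4.1 (The convex case):* Theorems 4.1 and 4.2 contain the two theorems of [1], including their allowance for locally Lipschitz gradients. For convex costs and an equilibrium $(z^\star,y^\star\mathbf 1)$, equation (5) gives

$$
\frac d{dt}\,\tfrac12\big(\|z-z^\star\|^2+\|y-r-y^\star\mathbf 1\|^2\big)=-(z-z^\star)^\top\big(\nabla F(z)-\nabla F(z^\star)\big)-\|r\|^2\le0 .
$$

Every trajectory is thus bounded. Outside a compact interval containing all $x_j(t)$, continue each $f_j'$ affinely with slope one. This leaves the trajectory unchanged and preserves convexity or strong convexity. Assumption 2 then holds with $m=0$, so (3) holds for every $\ell$.

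*Remark 4.2 (Several demands):* The proofs of (10a) and (10b) use only (3), (5), (6) and $BB^\top\succeq\sigma I$. They therefore apply to the flow (5) for any $B$ of full row rank and any $C^2$ function $F$ with $-mI\preceq\nabla^2F\preceq\ell I$, provided that $m\ge0$, $\ell\ge1$ and $m\ell<\lambda_{\min}(BB^\top)$. If $F$ is bounded below on the feasible set, then $\rho\to0$ as in Lemma 4.2. This covers demands $\sum_iA^ix^i=b$ with $[A^1\cdots A^N]$ of full row rank, by taking $B=[\operatorname{Diag}(A^i)\ \ -M\otimes I]$. Our proof of convergence to a single point uses a scalar price and scalar costs, and we do not claim it in this generality.

## V. Examples and sharpness of the threshold

We first give an instance of Theorem 4.2 with a concave agent. Let $n^i=1$ and $N=K+1$. Give agent 1 the cost $-\frac m2x_1^2$ and every other agent the cost $\frac\ell2x_j^2$. If $\mathbf 1^\top d=0$, then $d_1^2\le K\sum_{j>1}d_j^2$, so

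$$
d^\top\nabla^2f\,d\ge(\ell-Km)\sum_{j>1}d_j^2. \tag{17}
$$

Thus $f$ is strongly convex on $\mathcal X$ when $Km<\ell$. If also $\ell\ge1$ and $m\ell<1$, D-TPD finds the optimum exponentially fast on every connected graph.

The next result shows that the bound on $m\ell$ is a property of the algorithm itself.

**Theorem 5.1 (Failure beyond the threshold):**

*(a) Let $n\ge1$ be an integer, let $\ell\ge1$, and let $m\ell>n$. There is a connected weighted graph with all $n^i=n$, so that $\sigma=n$, and there are smooth coercive costs satisfying Assumption 2, for which (4) has a nonconstant periodic trajectory with $v(0)=0$.*

*(b) For every $\varepsilon>0$ and every integer $K\ge1$, there is a weighted star with $K$ leaves and all $n^i=1$, and there are quadratic costs satisfying Assumption 2 with $m\ell<1+\varepsilon$, such that $f$ is strongly convex on $\mathcal X$ and (4) has an exponentially diverging trajectory.*

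*Proof:* Take $\bar b=0$ and the complete bipartite graph with groups of $N_1$ and $N_2$ agents and common edge weight $a$. Each agent has $n$ subagents. The subagent costs are $hx^2/2$ in the first group and $\ell x^2/2$ in the second. Define

$$
G_h(s)=\frac{(s+h)(s+1)}{s\,\big(s^2+(n+h)s+n\big)}=\frac h{ns}+\frac{n-h^2}{n^2}+O(s).
$$

The expansion holds as $s\to0$, uniformly for $h$ in compact sets. For an agent with curvature $h$ and small $s\ne0$, direct substitution shows that

$$
v^i=\frac{\beta^i}{s}e^{st},\qquad y^i=-G_h(s)\beta^ie^{st},\qquad x^i_j=-\frac{y^i}{s+h} \tag{18}
$$

satisfy $\dot x^i_j=-hx^i_j-y^i$ and $\dot y^i=r^i+\dot r^i$, where $r^i=\sum_jx^i_j-v^i$.

Choose $\beta^i=N_2$ in the first group and $\beta^i=-N_1$ in the second, so that $\mathbf 1^\top v=0$. The remaining equation $\dot v=\mathsf Ly$ then reduces to

$$
a\,\chi(s)=-1,\qquad \chi(s)=N_2G_h(s)+N_1G_\ell(s).
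$$

So whenever $\chi(s)$ is a negative real number, (18) solves (4) for the weight $a=-1/\chi(s)>0$. We have

$$
\chi(s)=\frac{N_2h+N_1\ell}{ns}+\frac{N_2(n-h^2)+N_1(n-\ell^2)}{n^2}+O(s). \tag{19}
$$

Put $m_0=N_1\ell/N_2$. At $h=-m_0$, the first term of (19) vanishes and the second equals $N(n-m_0\ell)/n^2$.

(a) Choose $N_1$ and $N_2$ with $n/\ell<m_0<m$. Take a small closed interval around $-m_0$, contained in $(-m,0)$, on which the second term of (19) is negative. For small $\omega>0$, the real part of $\chi(\mathrm i\omega)$ is negative for all $h$ in this interval, and its imaginary part has opposite signs at the two endpoints. Hence $\chi(\mathrm i\omega)$ is real and negative for some such $h$.

The real part of (18) with $s=\mathrm i\omega$ is then a nonconstant periodic solution. It has $v^i(t)=\beta^i\sin(\omega t)/\omega$, so $v(0)=0$. Finally, outside an interval containing this orbit, let the second derivative of each concave cost rise smoothly from $h$ to $\ell$. The costs become coercive, Assumption 2 still holds, and the orbit is unchanged.

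(b) Take $n=1$, $N_1=1$ and $N_2=K$. Choose $m_0$ with $1<Km_0^2<1+\varepsilon$, and set $\ell=Km_0>1$. At $h=-m_0$, expansion (19) gives $\chi(s)<0$ for some small real $s>0$. By continuity, this remains true at $h=-m$ for some $m$ slightly below $m_0$. Then $m\ell<1+\varepsilon$ and $Km<\ell$, so $f$ is strongly convex on $\mathcal X$ by (17). The solution (18) grows like $e^{st}$. ∎

In part (b) we may also arrange $v(0)=0$ by moving $v(0)$ into the demand shares, since only $\bar b+v$ enters (4). For large $K$, the value of $m$ in that example is small. An arbitrarily slight concavity can therefore destabilize the algorithm when the other costs are steep enough.

The normalization $\ell\ge1$ loses nothing. If all clusters have size $n$ and all costs are $-nx^2/2$, the identical-agent solutions with $\bar b=v=0$ obey $\ddot x=-nx$. So $m<n$ is needed however small the upper curvature bound is.

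## VI. Conclusions

We showed that, on connected undirected graphs, convexity in the convergence theory of D-TPD can be replaced by the curvature condition $m\ell<\sigma$. Under this condition, bounded trajectories converge to single KKT points. Convergence is globally exponential under a PL inequality on the feasible set, and it is exponential along bounded trajectories for generic costs.

The threshold is sharp over networks with equal cluster sizes, although a particular graph may tolerate more. We have not settled the boundary case $m\ell=\sigma$ in general. Other open questions are convergence to a single point with several demands, and the corresponding threshold for discrete-time implementations.

## References

[1] S. S. Kia, J. Wei, and L. Chen, "Distributed optimal resource allocation using transformed primal-dual method," in *American Control Conference*, San Diego, CA, 2023.

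[2] L. Chen and J. Wei, "Transformed primal-dual methods for nonlinear saddle point systems," *Journal of Numerical Mathematics*, 2023.

[3] A. J. Wood, B. F. Wollenberg, and G. B. Sheblé, *Power Generation, Operation, and Control*, 3rd ed. Wiley, 2013.

[4] H. Moradian and S. S. Kia, "Cluster-based distributed augmented Lagrangian algorithm for a class of constrained convex optimization problems," *Automatica*, vol. 129, p. 109608, 2021.

[5] J. Li and H. Su, "Implicit tracking-based distributed constraint-coupled optimization," *IEEE Transactions on Control of Network Systems*, 2023; arXiv:2201.07627.

[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

[7] M. Li, L. Zhu, and M. Nagahara, "A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems," arXiv:2604.15624, 2026.

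[8] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *Journal of Optimization Theory and Applications*, vol. 129, pp. 469–488, 2006.

[9] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Transactions on Control of Network Systems*, vol. 2, pp. 226–237, 2015.

[10] K. J. Arrow and R. M. Solow, "Gradient methods for constrained maxima, with weakened assumptions," in *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[11] Z. Ren, L. Wang, H. Su, and G. Shi, "Distributed nonlinear equality-constrained optimization via feedback linearization and singular perturbation," arXiv:2607.25193, 2026.

[12] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *International Conference on Machine Learning*, 2017.

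[13] M. Hong, M. Razaviyayn, and J. Lee, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," in *International Conference on Machine Learning*, 2018.

[14] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM Journal on Optimization*, vol. 30, 2020.

[15] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

[16] A. Themelis and P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM Journal on Optimization*, vol. 30, 2020.

[17] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, 1968.

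[18] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, 1986.

[19] R. L. Pego, "Stabilization in a gradient system with a conservation law," *Proceedings of the American Mathematical Society*, vol. 114, 1992.

[20] S. Park and R. L. Pego, "Convergence and nonconvergence in a nonlocal gradient flow," *Journal of the London Mathematical Society*, 2025.

[21] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[22] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, 2019.
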